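# The Parasite Problem Is Unsolvable When Attackers Can Commit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams and Peterson conjectured that no public oracle can be protected against *parasites*: third parties who bet on its output without paying for its security. We prove the conjecture for attackers who can commit to a strategy. The result covers every finite oracle without a trusted source of truth, centralized or not, when players are risk neutral, have no budget constraints, and can open accounts freely. Let $V$ be the value of the oracle's assets that depends on the truth. Given a side bet of size $I$, either an outsider or a coalition with the operators gains at least $I/2-V$ against *every* equilibrium response, for one of two possible truths. This holds up to a term that is small when the bet has many small winners, each of whom may be absent. If accounts can be bought from known, independent operators, an outsider secures the same amount however much collateral is posted. With passive winners and one unbribed buyer, a simple oracle shows that the threshold $2V$ is exact. Finally, if the attacker is committed only with probability $\eta\le 1/2$, every oracle fails with probability at least $\eta/2-o(1)$ under large, dispersed side bets. Given free entry of disinterested players, we construct one that fails with probability at most $6\eta$.

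## I. Introduction

### A. Background

A smart contract cannot observe the world. It learns who won an election by asking people, and some of them may profit from a wrong answer. Forking oracles deal with this by issuing tokens that keep their value only if they are attached to the true answer [1, 2]. Williams and Peterson [1] give three such oracles, $\mathcal A_0$, $\mathcal A_1$ and $\mathcal A_2$. These are incentive compatible under an *economic soundness condition*, $I<V/2$, where $I$ is the benefit from a lie and $V$ is the value that the token pool would lose by lying.

The designer does not control $I$. Anyone can write a derivative on a public output, which raises $I$ and adds nothing to $V$. This is the *parasite problem*, and [1] conjectures that no public oracle, centralized or decentralized, can solve it. Behind the conjecture is a basic question: how much value can an oracle secure?

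An answer has to account for several plausible defences. The oracle might demand cash bonds, let disputes escalate, or reward whistleblowers. Honest players might coordinate on the equilibrium that is worst for the attacker. A bet also has two sides, so its rightful winners have, in total, as much reason to defend the truth as the loser has to attack it.

Earlier work treats parts of this picture. Buterin's $P+\epsilon$ attack uses commitment to defeat Schelling schemes [3]. Ford and Böhme argue informally that outside incentives can undermine any permissionless system [4]. Garratt and Monnet prove an impossibility theorem for simultaneous voting by interested parties [5]. Economic limits and attacks on slashing are also known for consensus protocols [6, 7]. On the positive side, whistleblower rewards make bribery costs quadratic in the number of nodes when alerts can be adjudicated [8], and slashable stake secures settlement when a trusted tier reviews votes [9]. We know of no earlier bound that covers all oracles without such an adjudicator and all of their equilibria.

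### B. Our Approach

Our attacker commits to maximizing the *difference* between his payoff and that of everyone else. This is a zero-sum game, and the oracle cannot tell which side of it is honest. By the minimax theorem, one side can guarantee a lead of about half the bet. Since the defenders will not volunteer for losses, the lead becomes a profit. We obtain four results.

1. **The conjecture holds under commitment** (Theorem 1). Every oracle admits a profitable attack once $I>2V+2R+\sigma$. Here $R$ is what the oracle can pay beyond what its participants can guarantee themselves, and $\sigma$ is of order $I/\sqrt n$ when the bet has $n$ equal winners who may be absent.
2. **Collateral does not help** against an attacker who can buy accounts from known, independent operators (Theorem 2). An outsider then profits once $I>2V+\sigma$.
3. **The threshold $2V$ is exact** when the winners are passive and one buyer is unbribed (Theorem 3).
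4. **A small chance of commitment causes a proportional chance of failure** (Theorems 4 and 5). With free entry, the best possible failure probability under large bets is of order $\eta$. At $\eta=0$ it is zero, so some assumption like commitment is needed for the conjecture to hold.

Several tools come from elsewhere. Payoff-difference games go back to Nash and Harsanyi [10, 11]. Our bound on the winners' contributions is the free-rider argument of Mailath and Postlewaite and of Al-Najjar and Smorodinsky [12, 13]. The prices in Theorem 2 have the form of optimal bids in Richman games [14], and Theorem 4 uses commitment types as in reputation theory [15].

## II. Definitions

We fix two outcomes, $0$ and $1$, in the outcome space $\Omega$. In the impossibility results the true outcome is some $\theta\in\{0,1\}$.

**Definition** (*Oracle*). An *oracle* is a randomized program that interacts with finitely many accounts for a bounded number of steps. At each step it sends a message to one account and reads a reply, both from finite sets. It then publishes an output $\omega$, which may be a refusal to answer. The program does not observe $\theta$, who controls the accounts, or the deals those people make. We say that it *fails* on the event $\Lambda=\{\omega\ne\theta\}$.

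The accounts consist of a set $O$ of *operator accounts*, which may have any privileges, and the *public accounts*. We fix any partition of the public accounts into two blocks, $A$ and $B$. The attacker will hold one block and the rest of the public the other, so one should think of both as large.

This definition includes token votes, sealed ballots, juries, auctions, dispute sequences and a single central reporter.

**Definition** (*Truth-dependent value*). A run gives account $a$ the payoff $\pi_a=c_a+y_a(\theta)$. The term $c_a$ may be negative and does not depend on $\theta$. It includes fees, bonds and rewards. The term $y_a(\theta)\ge0$ is the part of the value of its assets that depends on the truth. The oracle has *truth-dependent value* $V$ if $\sum_a y_a(\theta)\le V$ in every run and for both $\theta$. We write $\pi(C)$ and $c(C)$ for sums over a set $C$ of accounts, and $\bar C$ for its complement.

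**Definition** (*Guarantee and rent*). An account's *guarantee* $m_a$ is a number such that, for each $\theta$, the account has a strategy with expected payoff at least $m_a$ whatever the others do. A public account can abstain, which ensures $c_a\ge0$, and we set its guarantee to $0$. Let $M=\sum_{a\in O}m_a$. The oracle has *rent* $R$ if $\sum_a\pi_a\le M+R$ in every run and for both $\theta$.

For $\mathcal A_0$, with pool $T$ and prices $p$ and $p'$ for truthful and expelled tokens, we have $V=(p-p')|T|$ and $R=0$. In general, if operators can walk away at the cost of their deposits, $R$ is at most the value of the fee, deposits and tokens that the oracle has to distribute.

**Definition** (*Parasitic bet*). When the oracle fails, the attacker gains $I$ and each of $n$ *victims* loses $e_j\ge0$, where $\sum_j e_j=I$. Victims hold only public accounts. Each is *awake* with probability $q<1$, independently of everything else, and only she observes this. A sleeping victim abstains, sends no messages and signs nothing. An awake victim can act exactly as if she were asleep. We set
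$$\sigma=\sqrt{\frac{q}{1-q}\sum_j e_j^2},\qquad \Gamma=\frac I2-V-\frac\sigma2 .$$

Passive victims are the case $q=0$, in which $\sigma=0$.

**Definition** (*Gain*). A player's *receipts* are the payoffs of her accounts plus her net side payments. The *attacking party* is the attacker together with any operators who join him, and all other players are *defenders*. The party's *gain* is its expected receipts, plus $I\Pr(\Lambda)$, minus the guarantees of the accounts it began with.

**Definition** (*Rational response*). The defenders' behavior is a *rational response* if:

- every defender other than a victim has expected receipts at least the total guarantee of her accounts; and
- no awake victim would do better by acting as if she were asleep.

Every Nash or correlated equilibrium meets these conditions. This remains true when the defenders can talk and sign voluntary agreements, since each of them can decline to sign.

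## III. Assumptions

As in [1], the truth is common knowledge, and players are risk neutral, have quasilinear utility and face no budget constraints. Side payments may burn money but cannot create it. In the impossibility results, the parasitic bet is the only outside interest.

Until Section VIII, the attacking party can *commit*: it publicly binds its accounts to a strategy, and the defenders then respond. They know the strategy. They do not see its private coins or the messages sent only to its accounts.

## IV. The Minimax Attack

### A. Motivation

A natural attack is to copy what honest players would do if the other outcome were true. However, honest players can see the commitment and change their behavior, so there is no fixed strategy to copy. We need one strategy that works against every response.

### B. Construction

A pure strategy for a set $C$ of accounts specifies each of their replies as a function of the messages they have received so far, including the steps at which these arrived. There are finitely many such strategies.

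**Definition** (*Minimax attack*). Consider the zero-sum game in which $C$ maximizes, and $\bar C$ minimizes, the expectation of
$$I\cdot\mathbf 1\{\omega\neq\theta\}+c(C)-c(\bar C).$$
Let $x(\theta,C)$ be its value. The *minimax attack* $\beta(\theta,C)$ is an optimal mixed strategy for $C$.

**Lemma 1.** *For all $\theta$ and $C$,*
$$x(\theta,C)+x(1-\theta,\bar C)\ge I. \tag{1}$$
*If the truth is $\theta$ and the accounts in $C$ follow $\beta(\theta,C)$, then, however the others behave,*
$$I\Pr(\Lambda)+\mathbb E\,\pi(C)\ \ge\ x(\theta,C)-V+\mathbb E\,\pi(\bar C). \tag{2}$$

*Proof.* By the minimax theorem, $\bar C$ has a mixed strategy that holds the objective of the game $(\theta,C)$ to at most $x(\theta,C)$. In every run, the objectives of the games $(\theta,C)$ and $(1-\theta,\bar C)$ sum to at least $I$, because the cash terms cancel and $\omega$ cannot equal both $0$ and $1$. That strategy therefore guarantees $\bar C$ at least $I-x(\theta,C)$ in the second game. This proves (1).

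Now fix all the randomness of the players who control $\bar C$, including who is awake. Whatever they say or promise to each other, their replies then form a pure strategy for $\bar C$. Hence $I\Pr(\Lambda)+\mathbb E[c(C)-c(\bar C)]\ge x(\theta,C)$. Since $\pi(C)\ge c(C)$ and $\pi(\bar C)\le c(\bar C)+V$, we obtain (2). ∎

Informally, (2) says that every dollar the defenders take from the attacker's guarantee costs them a dollar as well.

## V. Analysis of the Minimax Attack

### A. What the Victims Will Pay

Only the victims have a reason to accept such a trade, and each of them would like the others to do the paying. Let $X_j$ indicate that victim $j$ is awake, and let $Z=\sum_j e_jX_j/(1-q)$. The standard deviation of $Z$ is $\sigma$.

**Lemma 2.** *In a rational response with failure probability $\ell$, the victims' receipts $t_j$ satisfy*
$$\sum_j\mathbb E\,t_j\ \ge\ \operatorname{Cov}(Z,\mathbf 1_\Lambda)\ \ge\ -\sigma\sqrt{\ell(1-\ell)}\ \ge\ -\frac\sigma2 .$$

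*Proof.* The case $q=0$ is immediate, so let $q>0$. Since $X_j$ is private and independent of everything else, a victim who feigns sleep produces the distribution of play conditional on $X_j=0$. Thus
$$\mathbb E[t_j-e_j\mathbf 1_\Lambda\mid X_j=1]\ \ge\ \mathbb E[t_j-e_j\mathbf 1_\Lambda\mid X_j=0].$$
A sleeping victim has $t_j\ge0$. It follows that
$$\mathbb E\,t_j\ \ge\ q\,e_j\big(\Pr(\Lambda\mid X_j=1)-\Pr(\Lambda\mid X_j=0)\big)=\frac{e_j\operatorname{Cov}(X_j,\mathbf 1_\Lambda)}{1-q}.$$
Sum over $j$ and apply the Cauchy–Schwarz inequality. ∎

### B. A Soundness Condition for All Oracles

An oracle knows neither the truth nor who holds its accounts, so it must withstand both of the following cases.

- **Outside case.** The truth is $0$, and the attacker holds $B$.
- **Inside case.** The truth is $1$, and the attacker and the operators together hold $O\cup A$.

**Theorem 1.** *For every oracle and every parasitic bet, there is one of these two cases in which the minimax attack has the following properties against every rational response.*

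1. *Its gain is at least $\Gamma=I/2-V-\sigma/2$.*
2. *The oracle fails with probability at least $\frac12-\frac{V+R+\sigma}{I}$.*
3. *If $I>2V+2R+\sigma$, its gain strictly exceeds the party's gain in any play in which the defenders respond rationally and the oracle never fails.*

*Proof.* In the outside case the defenders hold all the operator accounts. By Lemma 2 their expected receipts total at least $M-\sigma/2$. The attack involves no side payments to them, so the same bound holds for $\mathbb E\,\pi(O\cup A)$. By (2), the gain is at least
$$\big[x(0,B)+M\big]-V-\sigma/2 .$$
In the inside case we similarly have $\mathbb E\,\pi(B)\ge-\sigma/2$. The party's own guarantee is now $M$, so its gain is at least
$$\big[x(1,O\cup A)-M\big]-V-\sigma/2 .$$
By (1), one of the two brackets is at least $I/2$. Neither depends on the response. This proves the first claim.

Receipts total at most $M+R$. By Lemma 2, in any play with a rational response and failure probability $\ell$,
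$$\text{gain}\ \le\ I\ell+R+\sigma\sqrt{\ell(1-\ell)}. \tag{3}$$
Combining (3) with the first claim gives the second. Setting $\ell=0$ in (3) bounds the gain by $R$, and $\Gamma>R$ exactly when $I>2V+2R+\sigma$. This gives the third. ∎

Thus every oracle needs the soundness condition $I\le 2V+2R+\sigma$. No choice of equilibrium avoids it.

**Example.** Suppose there are 10,000 equal victims, each awake with probability 90%. Then $\sigma=0.03I$, and the attack pays once $I>2.07(V+R)$. The victims' best efforts raise the threshold by about 3%.

### C. Tenability of Economic Soundness

An oracle might try to make $V+R$ grow with $I$ by charging parasites, perhaps under a threat of not answering. Lemma 2 limits this as well.

Following [1], suppose that capital demands a yield $Y$, and assume accordingly that $V+R$ is at most the oracle's annual income divided by $Y$. Suppose there are $\nu$ queries a year. Each brings a fee $\phi$ from the querier, plus whatever a fresh cohort of parasites agrees to pay. If the cohort is modeled like the victims above, and the oracle fails with probability $\varepsilon$, the cohort pays at most $\sigma\sqrt\varepsilon$ in expectation. Soundness then requires
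$$I\ \le\ \frac{2\nu\phi}{Y}+\Big(1+\frac{2\nu\sqrt\varepsilon}{Y}\Big)\sigma .$$
If no single bet exceeds $e$, then $\sigma^2\le qeI/(1-q)$. The right side therefore grows at most like $\sqrt I$, and enough small parasites will violate the condition.

### D. Weaknesses

The attacker must be able to fund any move open to his accounts, and we do not claim that his strategy is easy to compute. If the oracle shows every reply and coin toss to all accounts, the zero-sum game has perfect information. The attack can then be deterministic, and an ordinary smart contract can commit to it. Other oracles may require a commitment device that keeps secrets. Finally, the bound is weak when a few attentive victims hold most of the bet.

## VI. The Buyout Attack

### A. Motivation

Theorem 1 leaves the designer one option. She can make $R$ large by requiring bonds that even an honest operator may lose. But a bond that an attacker can destroy also gives him a threat against its owner, and he can use the threat to buy the account cheaply.

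### B. Construction

Suppose the operator accounts have $N$ owners, and owner $k$ holds the set $O_k$. We make three further assumptions:

- The attacker knows this partition.
- An owner can sell her accounts, transferring both control and payoffs.
- No owner makes a side payment or signs an agreement before answering the attacker's offer.

A known cartel counts as one owner.

Fix $\theta$ and the attacker's block $C_0\in\{A,B\}$. For $S\subseteq\{1,\dots,N\}$, let $C_S=C_0\cup\bigcup_{k\in S}O_k$. For $S\subseteq\{1,\dots,k\}$, let $f_k(S)$ be the average of $x(\theta,C_{S\cup S'})$ over all $S'\subseteq\{k+1,\dots,N\}$. The attacker commits to the following program.

```
def Buyout(θ, C_0):
  S ← ∅
  for k = 1, ..., N:
    Q_k ← ( f_k(S ∪ {k}) − f_k(S) ) / 2
    offer owner k the price Q_k for her accounts
    if she accepts: S ← S ∪ {k}
  endfor
  play β(θ, C_S)
enddef
```

A price may be negative, in which case the owner pays to be relieved of her position.

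### C. Analysis

**Theorem 2.** *Under these assumptions, for every oracle and parasitic bet there are $\theta$ and $C_0$ for which the buyout attack gains at least $\Gamma$ in every Nash equilibrium among the defenders. If the oracle treats the two outcomes symmetrically and the two blocks symmetrically, this holds for every $\theta$ and $C_0$.*

*Proof.* See appendix. ∎

An attacker with no stake therefore prefers attacking to staying out once $I>2V+\sigma$. The number of operators, the size of their bonds and the rewards for whistleblowing do not enter the bound.

### D. Weaknesses

When bonds are large, the gain may come from the operators rather than from a false output. Also, owners who secretly act together can manipulate the prices. Theorem 1 is unaffected by hidden cartels.

## VII. An Oracle That Attains the Bound, $\mathcal A_3$

### A. Construction

For each $\omega\in\Omega$ we create a successor token pool $T_\omega$. As in [1], later queriers use the truthful pool. We take $T_\omega$ to be worth $V$ if $\omega$ is true and nothing otherwise. Fix a price $P<V$.

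```
def A_3(E, Ω, φ):
  pay φ to the current token holders
  in a fixed order, let each public account buy
    any unsold pools T_ω at price P each
  S ← { ω : T_ω was sold }
  if S = ∅: keep the current pool and return Invalid
  retire the current pool and pay its holders P in total
  burn the remaining proceeds
  return a uniformly random element of S
enddef
```

The current holders are the operators, although they make no moves. Valuing an unretired pool at $V$, we have $M=\phi+P$ and $R=V-P$.

### B. Analysis

**Theorem 3.** *Suppose one buyer takes no part in side deals and maximizes her oracle payoff at her turn. Whatever everyone else does, if $\mathcal A_3$ fails with probability $\ell$, then at least $2P\ell$ is spent on worthless pools in expectation. If also $q=0$, then any attacking party gains at most*
$$(V-P)+(I-2P)\ell$$
*against any rational response.*

*Proof.* The buyer takes the true pool if it is still available, so that pool is always sold. If $k$ false pools are sold as well, the oracle fails with probability $k/(k+1)\le k/2$. Hence $\mathbb E\,k\ge2\ell$, which is the first claim.

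Payoffs total $M+(V-P)-kP$. When $q=0$, every defender expects at least her guarantee. The attacking party therefore gains at most $(V-P)-P\,\mathbb E\,k+I\ell$. ∎

For any $I<2V$, choose $P\ge I/2$ close to $V$. No bribe, threat or buyout then earns more than the honest buyer's margin $V-P$, which can be made arbitrarily small. So the threshold $2V$ in Theorems 1 and 2 cannot be lowered. It is four times the threshold in [1].

The oracle does have costs. It needs a good estimate of $V$, and it sells the whole pool at every query.

## VIII. Parasites in the Non-Cooperative Model

We now remove the ability to commit, along with all side payments between the attacking party and the defenders. Instead, with probability $\eta$ the attacking party is a *machine* that runs the minimax attack. Otherwise it is *free* and chooses a best response. Its type is private and independent of everything else.

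**Theorem 4.** *Let $0<\eta\le1/2$. For any oracle and parasitic bet, take any Bayes–Nash equilibrium of the outside case and any Bayes–Nash equilibrium of the inside case. Let $\varepsilon$ be the probability of failure given that the attacking party is free, averaged over the two cases. Then*
$$I\varepsilon+\sigma\sqrt\varepsilon+R\ \ge\ \frac{\eta}{1-\eta}\,\Gamma .$$

*Proof.* See appendix. ∎

An oracle that never fails against a free attacker must therefore satisfy
$$I\le 2V+\sigma+2R(1-\eta)/\eta .$$
When $R=0$, any positive $\eta$ imposes the same limit as full commitment.

Moreover, if $V$, $R$ and $\sigma$ are all $o(I)$, then $(1-\eta)\varepsilon\ge\eta/2-o(1)$. This counts only failures in which every player is rational. We next show that its order cannot be improved.

## IX. An Oracle with Cash Disputes, $\mathcal A_4$

### A. Motivation

In $\mathcal A_2$, a single fork decides both the output and the fate of the dispute bonds, so parasites have a reason to corrupt it. We instead make the output final first. The bonds are settled afterwards by a small token sale, in which the parasites have nothing left to win. This allows bonds to be posted in cash and to exceed the value of the token.

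The doubling bonds and their 40% return come from [1]. The use of a small asymmetry in preferences to settle large deposits is related to the mechanisms of Matsushima and Noda [16] and of Gans and Holden [17].

### B. Construction

Fix $d>0$, $v>0$ and an integer $K\ge1$. Bond $k$ has size $b_k=2^kd$. A *lot* for $\omega$ is a parcel of successor tokens worth $v$ if $\omega$ is true and nothing otherwise. The existing holders receive the rest of every successor pool.

A dispute round consists of *ticks*. In each tick, and in the sale, players move publicly in a fixed finite order.

```
def A_4(E, Ω, φ, ω):       // the querier posts bond 0 on ω
  pay φ to the token holders
  for k = 1, ..., K:
    draw a hidden deadline τ_k uniformly from {1, ..., K}
    run up to τ_k ticks, stopping as soon as someone
      posts bond k on some ω' ≠ ω
    if nobody did: break
    ω ← ω'
  endfor
  publish ω                 // the output is now final

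  if there was no dispute: refund bond 0
  else:
    offer one lot for each outcome at price v/2
    if exactly one lot is sold:
      repay the bonds on its outcome,
      adding 40% to each except bond 0
    burn all remaining cash
  endif
enddef
```

Consecutive bonds are on different outcomes. The premium $0.4b_k$ is therefore covered by the forfeited bond $b_{k-1}=0.5b_k$. The oracle has truth-dependent value $v$ and rent $d+v$, whatever the value of $K$.

### C. Analysis

Players have types drawn from any common prior on a finite set, and each knows her own type. A type is *normal* if its utility is its oracle payoff plus a side payoff that

- depends only on the types and on play up to the publication of the output, and
- varies over an interval of length at most $I$.

This includes parasitic bets and bounties for disputing. Any other type is *faulty* and may behave arbitrarily.

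We assume free entry in the following sense. Each tick includes an *arbitrageur* who has no other turn in the game. The sale includes a *bystander* who has no other turn in the game. These players are always normal and have no side payoff.

**Theorem 5.** *Assume free entry and $2^Kd>15(I+v)$. Suppose that the probability that any player is faulty is at most $\eta$. Then in every sequential equilibrium, the probability that all players are normal and $\mathcal A_4$ fails is at most $5\eta$. The total failure probability is at most $6\eta$.*

*Proof.* See appendix. ∎

The bound does not depend on $I/v$, and the number of rounds need only be logarithmic in $I$. The machine of Section VIII is a faulty type and the free attacker is a normal one. Theorems 4 and 5 therefore show that, for large bets with passive victims, the best possible failure probability is of order $\eta$.

### D. Weaknesses

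Anyone can destroy all the bonds in a dispute by buying a false lot. A public commitment to do so sets $\eta=1$ and voids the guarantee, as Theorem 1 says some commitment must. A bet on the sale itself also counts as a fault. Finally, the arbitrageurs must be able to raise capital of order $I$ when a dispute escalates.

## X. Conclusion

Against attackers who can commit, no finite oracle without a trusted source of truth withstands sufficiently large, dispersed side bets. This proves the conjecture of Williams and Peterson in that setting. With passive victims and known, independent operators who can sell their accounts, the limit is exactly twice the value that depends on the truth. When commitment is only a possibility and entry is free, much larger bets can be settled, and the best achievable failure probability is proportional to the probability of commitment.

## Appendix: Calculations

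### Proof of Theorem 2

Let $S_k$ be the set of owners who have accepted after $k$ offers, and let $S=S_N$. By definition, $f_{k-1}(S_{k-1})$ is the average of $f_k(S_{k-1}\cup\{k\})$ and $f_k(S_{k-1})$. Hence $f_k(S_k)-f_{k-1}(S_{k-1})$ equals $Q_k$ if owner $k$ accepts and $-Q_k$ if she refuses. Summing over $k$ gives
$$x(\theta,C_S)=f_0(\emptyset)+\sum_{k\in S}Q_k-\sum_{k\notin S}Q_k. \tag{4}$$

Let $t$ be the total receipts of all players other than the attacker, including the sellers. Then $t\le\pi(\overline{C_S})+\sum_{k\in S}Q_k$. Apply (2) conditionally on everything that has happened by the end of the offers, and then use (4):
$$
\begin{aligned}
\text{gain}&\ge \mathbb E\Big[x(\theta,C_S)-V+\pi(\overline{C_S})-\sum_{k\in S}Q_k\Big]\\
&\ge \mathbb E\Big[x(\theta,C_S)-2\sum_{k\in S}Q_k+t\Big]-V\\
&= f_0(\emptyset)-V+\mathbb E\Big[t-\sum_{k=1}^N Q_k\Big].
\end{aligned}
$$

Owner $k$ can follow her equilibrium strategy until her offer arrives, accept it, and then abstain and sign nothing. This leaves the distribution of $Q_k$ unchanged, so her equilibrium receipts are at least $\mathbb E\,Q_k$ in expectation. The victims' expected receipts total at least $-\sigma/2$ by Lemma 2, and everyone else's are at least $0$. The gain is therefore at least $f_0(\emptyset)-V-\sigma/2$.

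It remains to choose $\theta$ and $C_0$. The average of $f_0(\emptyset)$ over the four choices is the average of $x(\theta,C_S)$ over all triples $(\theta,C_0,S)$. Pair each triple with the one that has the other truth, the other block and the complementary set of owners. By (1), the two values in each pair sum to at least $I$. So some choice has $f_0(\emptyset)\ge I/2$. Under the stated symmetries, all four choices have the same value. ∎

### Proof of Theorem 4

Index the two cases by their truth $\theta$. Let $\varepsilon_\theta$ and $U_\theta$ be the failure probability and the gain when the attacking party is free. Let $g_\theta$ and $r_\theta$ be the expected payoff of the defenders' accounts, minus their guarantees, when the party is free and when it is a machine, respectively. We use four facts.

First, the definition of rent gives
$$U_\theta+g_\theta\le R+I\varepsilon_\theta. \tag{5}$$

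Second, $Z$ is independent of the party's type. So $\operatorname{Cov}(Z,\mathbf 1_\Lambda)$ is the weighted average of the two covariances conditional on that type. Lemma 2 and the Cauchy–Schwarz inequality give
$$(1-\eta)g_\theta+\eta r_\theta\ \ge\ -\eta\frac\sigma2-(1-\eta)\sigma\sqrt{\varepsilon_\theta}. \tag{6}$$

Third, the free party can secure its guarantee, so $U_\theta\ge0$.

Fourth, the free party can imitate the machine, which produces the same distribution of play as the machine does. By (2),
$$U_0\ge x(0,B)-V+r_0+M,\qquad U_1+M\ge x(1,O\cup A)-V+r_1 .$$
Write $U$, $g$ and $r$ for averages over $\theta$. Adding these two inequalities and using (1), we get
$$U\ge r+I/2-V. \tag{7}$$

Now average (5) and (6) over $\theta$, using the concavity of the square root. Together with (7), they give
$$\eta\big(U-I/2+V\big)\ \ge\ \eta r\ \ge\ -\eta\frac\sigma2-(1-\eta)\big(\sigma\sqrt\varepsilon+R+I\varepsilon-U\big).$$
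Rearranging,
$$(1-\eta)\big(I\varepsilon+\sigma\sqrt\varepsilon+R\big)\ \ge\ \eta\Gamma+(1-2\eta)U .$$
The last term is non-negative because $\eta\le1/2$ and $U\ge0$. ∎

### Proof of Theorem 5

Let $F$ be the event that some player is faulty. We work backward from the sale.

**Step 1: The sale.** The bystander holds no bonds, so she buys the true lot if it is available and buys nothing else. Thus, whatever the others do, the true lot is sold and no false bond is repaid in a sale.

Consider a normal player who moves when the true lot has been sold or the bystander has yet to move. His side payoff is already fixed. If he buys a false lot, he wastes $v/2$. At least two lots are then sold, so he recovers no bonds. He does better by at least $v/2$ if he instead buys the true lot, when it is available, and nothing else. This comparison holds for all beliefs.

Hence, if all players are normal, exactly the true lot is sold after any history that leads to a sale.

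**Step 2: The last bond.** Suppose a normal player posts bond $K$ on a false outcome. He loses it by Step 1. No two consecutive bonds are on the true outcome, so the earlier true bonds total less than
$$b_K\Big(\frac12+\frac18+\frac1{32}+\cdots\Big)=\frac23\,b_K .$$
His oracle payoff from this point on is therefore at most
$$-b_K+\frac75\cdot\frac23\,b_K+\frac v2=-\frac{b_K}{15}+\frac v2<-I .$$
Doing nothing further yields at least $0$ and changes his side payoff by at most $I$. So no normal player posts bond $K$ on a false outcome.

It follows that, outside $F$, the oracle can fail only if some round reaches its deadline with a false outcome undisputed.

**Step 3: The arbitrageurs.** Let $D_{k,t}$ be the event that the arbitrageur in tick $t$ of round $k$ gets her turn, faces a false tentative outcome, and passes. She could instead post bond $k$ on the true outcome whenever this event would occur. By Step 1 she would earn $0.4b_k$ outside $F$, and she would lose at most $b_k$ on $F$. Since this deviation is not profitable,
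$$\Pr(D_{k,t}\setminus F)\le\tfrac52\Pr(D_{k,t}\cap F). \tag{8}$$

The event $D_{k,t}$ implies $\tau_k\ge t$. Given $\tau_k\ge t$, the deadline is independent of the types and of all play through tick $t$. Intersecting either event in (8) with $\{\tau_k=t\}$ therefore multiplies its probability by the same factor, $1/(K-t+1)$.

Let $E_k$ be the event that round $k$ reaches its last tick, $\tau_k$. By Step 2,
$$
\begin{aligned}
\Pr(\Lambda\setminus F)&\le\sum_{k,t}\Pr\big((D_{k,t}\setminus F)\cap\{\tau_k=t\}\big)\\
&\le\frac52\sum_{k,t}\Pr\big(D_{k,t}\cap F\cap\{\tau_k=t\}\big)\ \le\ \frac52\sum_{k=1}^K\Pr(E_k\cap F).
\end{aligned}
\tag{9}
$$

**Step 4: The deadlines.** On $E_k$, round $k$ either ends undisputed or is disputed in its last tick.

The first alternative ends the dispute sequence, so it occurs for at most one $k$. It contributes at most $\Pr(F)\le\eta$ to the last sum in (9).

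For the second alternative, imagine running round $k$ for all $K$ ticks, with the same random choices by the players. Let $T_k$ be the tick of the first dispute, with $T_k=\infty$ if there is none or the round is never reached. The deadline $\tau_k$ is uniform and independent of the pair $(\mathbf 1_F,T_k)$. Hence $\Pr(F\cap\{T_k=\tau_k\})\le\eta/K$, and the $K$ rounds together contribute at most $\eta$.

The last sum in (9) is thus at most $2\eta$. We conclude that $\Pr(\Lambda\setminus F)\le5\eta$ and $\Pr(\Lambda)\le6\eta$. ∎
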